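\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Diffusion Models with Few Noise Levels:\\ A Sharp Trade-off under Exact Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model supplies the score of the noised data at a number of noise levels, and a sampler may evaluate it many times at each level. We determine how far extra evaluations can make up for missing levels. For Gaussian-smoothed bounded data in dimension $d$, a schedule of $K$ levels requires $d^{-1}\exp(cd/K^2)$ evaluations in the worst case, and this is attained up to logarithmic factors in the exponent. The lower bound holds for every solver and every choice of injected noise, even when scores and densities are exact. A polynomial budget therefore needs $\Omega(\sqrt{d/\log d})$ levels. If the levels are chosen adaptively, the same bound holds for drawing $\sqrt d$ samples, and we prove $\Omega((d/\log d)^{1/3})$ for a single sample. The main tool is a new inequality showing that cancellation in a signed Gaussian mixture cannot imitate a variance far from those it contains.
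\end{abstract}

\section{INTRODUCTION}

Diffusion models generate data by removing Gaussian noise in stages \citep{song2019,ho2020,song2021}. A network is trained to give the score of the noised data at each level of a noise schedule. A sampler then passes through these levels, usually by discretizing a reverse-time stochastic differential equation (SDE). The use of many levels is what separates these models from Langevin sampling with a single denoiser.

It is natural to ask which parts of this procedure can be made cheaper. \citet{choi2025} study the Euler--Maruyama scheme under Lipschitz assumptions. They state a bound of $O(d/\varepsilon^2)$ timesteps and argue that the Gaussian increments can be replaced by simpler random variables. Changing the increments leaves the length of the schedule untouched. We ask how short the schedule can be when the increments, the solver and the work done at each level may all be redesigned.

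Upper bounds have improved quickly. Without smoothness assumptions, \citet{benton2024} obtained $\widetilde O(d/\varepsilon^2)$ steps and \citet{li2024} obtained $\widetilde O(d/\varepsilon)$. \citet{chen2026a} made the dependence on $\varepsilon$ polylogarithmic. Recently, \citet{chen2026b} and \citet{wang2026} reached $\widetilde O(\sqrt d)$ score evaluations. In the other direction, \citet{xun2026} showed that a polynomial budget requires $\widetilde\Omega(\sqrt d)$ distinct levels if an adversary may corrupt the scores. \citet{wang2026} end by asking whether any target forces nearly $\sqrt d$ levels when the scores are known to be exact. In other words, do long schedules only compensate for imperfect training, or would a perfect model need them too?

\paragraph{Contributions.}
Let $K$ be the number of noise levels and $Q$ the number of evaluations.
\begin{itemize}
\item \textbf{Lower bound with exact scores.} A sampler that fixes its schedule in advance, possibly at random, needs $\log(Qd)\ge cd/K^2$ to reach total variation error below $0.99$. A sampler that chooses its levels adaptively and returns $N$ samples needs
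\[
K\ge c\min\Big\{\Big(\frac{d}{\log (Qd)}\Big)^{1/2},\ \Big(\frac{Nd}{\log (Qd)}\Big)^{1/3}\Big\}.
\]
Both bounds allow exact density values and unlimited computation (Theorem~\ref{thm:main}).

\item \textbf{A matching sampler.} For every $K$, a fixed schedule of $K$ levels and $\exp(\widetilde O(1+d/K^2))$ exact score evaluations suffice (Theorem~\ref{thm:upper}).

\item \textbf{Rigidity of signed Gaussian mixtures.} A linear combination of isotropic Gaussians has, on most of its absolute mass, a local entropy close to the entropy of one of its components. The coefficients are arbitrary, and the number of components enters the tolerance only through its logarithm (Theorem~\ref{thm:rigid}).
\end{itemize}

\section{PRELIMINARIES}

Throughout, $c$ and $C$ are positive universal constants that may change from line to line. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$ and $H(v)=\frac12\log(2\pi ev)$ for its entropy per coordinate. For a measure $\lambda$, we write $\ip\lambda g=\int g\,d\lambda$. Put $R=2\sqrt{\log d}$. For $k=1,2,3$, let $\Omega_k$ be the cube with sides $[-kR,kR]$ in whichever coordinates are under discussion.

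\subsection{The Brascamp--Lieb Inequality and Other Tools}

\begin{theorem}[Geometric Brascamp--Lieb inequality; \citealp{ball1989,barthe1998}]
Let $U_i$ be linear maps with $U_iU_i^\top=I$, and let $c_i>0$ satisfy $\sum_i c_iU_i^\top U_i=I$. Then, for non-negative integrable $f_i$,
\[
\int\prod_i f_i(U_iz)^{c_i}\,dz\le\prod_i\Big(\int f_i\Big)^{c_i}.
\]
\end{theorem}

\begin{corollary}\label{cor:bl}
Let $\alpha_0,\alpha_1,\alpha_+,\alpha_-\ge0$ be functions on $\R^b$ with integrals at most $1$. For $|\theta|<1$,
\[
\iint\alpha_0(x)^{\frac{1+\theta}2}\alpha_1(y)^{\frac{1-\theta}2}
\alpha_+\Big(\frac{x+y}{\sqrt2}\Big)^{\frac12}\alpha_-\Big(\frac{x-y}{\sqrt2}\Big)^{\frac12}dx\,dy\le e^{b\theta^2/2}.
\]
\end{corollary}
\begin{proof}
Substitute $x=\sqrt{1-\theta}\,x'$ and $y=\sqrt{1+\theta}\,y'$. The maps sending $(x',y')$ to $x'$, $y'$ and $(x\pm y)/\sqrt2$ satisfy the hypotheses above with weights $\frac{1+\theta}2,\frac{1-\theta}2,\frac12,\frac12$. Including the Jacobian, the resulting bound is $[(1-\theta)^{1-\theta}(1+\theta)^{1+\theta}]^{b/4}$. Now use $1\pm\theta\le e^{\pm\theta}$.
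\end{proof}

We use three further standard facts.
\begin{itemize}
\item[(F1)] A finite-dimensional subspace $W$ of $L^1$ has a basis $(e_i)$ with $\|e_i\|_1=1$, together with functions $\|e_i^*\|_\infty\le1$, such that $f=\sum_i(\int fe_i^*)e_i$ for all $f\in W$. This is Auerbach's lemma combined with the Hahn--Banach theorem.
\item[(F2)] Suppose a family of sets has $p$ real parameters, and membership can be decided with $t$ arithmetic operations, exponentials and comparisons. Then its VC dimension is at most $Cp^2t^2$ (\citealp{karpinski1997}; \citealp[Theorem~8.14]{anthony1999}).
\item[(F3)] Given such a family of VC dimension $\Delta$ and a probability measure $\nu$, there are at most $C\Delta\epsilon^{-1}\log(2/\epsilon)$ points in the support of $\nu$ that meet every member of measure greater than $\epsilon$ \citep{haussler1987,blumer1989}. These points form an $\epsilon$-net.
\end{itemize}

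\subsection{Diffusion Models}

\paragraph{Forward Process.}
Fix $\gamma=1/10$. Let $\mathcal P_d$ be the class of laws $\pd=\mu*\varphi_{\gamma^2}$, where $\mu$ is a probability measure on $\Omega_3\subset\R^d$. The variance-preserving (VP) SDE is
\[
dX_t=-\tfrac12\beta(t)X_t\,dt+\sqrt{\beta(t)}\,dW_t,\qquad X_0\sim\pd .
\]
With $a_t=\exp(-\int_0^t\beta)$, the vector $X_t/\sqrt{a_t}$ has density
\[
P_u=\mu*\varphi_u,\qquad u=\gamma^2+(1-a_t)/a_t .
\]
A timestep thus corresponds to a \emph{noise level} $u\ge\gamma^2$.

\paragraph{Reverse Process.}
A $(K,Q)$-\emph{sampler} is a measurable randomized algorithm that makes at most $Q$ adaptive queries $(y,u)\in\R^d\times[\gamma^2,\infty)$, using at most $K$ distinct values of $u$. Each query returns $P_u(y)$ and $\nabla\log P_u(y)$ exactly. The algorithm has no other access to $\mu$. It is \emph{scheduled} if its $K$ levels are chosen, possibly at random, before the first query. For example, a $T$-step Euler--Maruyama discretization of the reverse SDE is a scheduled $(T,T)$-sampler, whatever noise it injects. Corrector steps and parallel particles increase $Q$ but not $K$.

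\subsection{Prior Works on Lower Bounds}

\citet{xun2026} take the data to be a random code of unknown size. Such a code is informative only in a window of noise levels of relative width about $d^{-1/2}$, and score errors conceal it elsewhere. \citet{wang2026} and \citet{chen2026b} mix codes of many sizes to determine the trade-off between score accuracy and the number of queries. \citet{kou2026} study parallel rounds with approximate scores. We take the random codes, their windows and their mixtures from the first three papers.

Those codes lie on a sphere. For such data, the posterior at a query $(y,u)$ is proportional to $e^{\ip{y/u}{x}}\mu(dx)$. The exact score at one level then gives the score at any other level with a single query. A lower bound on levels for exact scores therefore needs different instances.

\textbf{Our Contribution.} We replace score errors by a small random part of the data distribution, and we control every cancellation that a sampler can create among its queries. Several ingredients have classical origins. Lemma~\ref{lem:halves} is a quantitative relative of the Kac--Bernstein characterization of the Gaussian, and it uses rank across a partition of the variables as in \citet{nisan1991}. The weights in Lemma~\ref{lem:mask} resemble precision sampling \citep{andoni2011}. Comparing adaptive Gaussian measurements one at a time is standard in adaptive sensing \citep{arias2013}.

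\section{Proposed Method}

\subsection{Rigidity of Signed Gaussian Mixtures}

For a finite set $S\subset(0,1]$, let $\cG(n,S)$ consist of the functions
\[
g(x)=\sum_{i=1}^n c_i\,\varphi_{v_i}(x-y_i),\qquad c_i\in\R,\quad v_i\in S,
\]
with arbitrary centers $y_i$. Let $\overline\cG(n,S)$ be the set of their locally uniform limits. For normalized $g$, we think of $-\frac1d\log|g(x)|$ as its local entropy at $x$. For a single Gaussian this is close to $H(v)$ at typical points.

If $q\ge0$ and $B$ is a set of coordinates, $q_B$ denotes the marginal of $q$ on $B$, evaluated at $x_B$. We first show that blocks of equal size have nearly equal local entropy.

\begin{lemma}\label{lem:halves}
Let $g\in\cG(n,S)$, in any dimension, satisfy $\int_{\Omega_2}|g|\le1$, and put $q=|g|\one_{\Omega_1}$. Let $B_0,B_1$ be disjoint sets of $b$ coordinates with union $B$. Suppose $\max(1,\log n)\le L\le b/16$. Then, outside a set of $q$-mass at most $5e^{-L}$,
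\[
|\log q_B-\log q_{B_0}-\log q_{B_1}|\le3L,\qquad
|\log q_{B_0}-\log q_{B_1}|\le5\sqrt{bL}.
\]
\end{lemma}
\begin{proof}
Write $x,y,z$ for the coordinates in $B_0$, in $B_1$ and outside $B$. Isotropic Gaussians factor over coordinates, so the slices $g(\cdot,y,z)$ lie in one subspace of $L^1(\Omega_1)$ of dimension at most $n$. By (F1),
\[
|g(x,y,z)|\le\Big(\sum_i|e_i(x)|\Big)\,\|g(\cdot,y,z)\|_{L^1(\Omega_1)}\qquad\text{on }\Omega_1 .
\]
Integrating over $z$ gives $q_B\le e^L\alpha_0(x)\alpha_1(y)$, where $\alpha_0,\alpha_1\ge0$ have integrals at most $1$.

The Gaussians also factor in the coordinates $x_\pm=(x\pm y)/\sqrt2$ and $z$. The box
\[
\{\|x_+\|_\infty\le\sqrt2R,\ \|x_-\|_\infty\le\sqrt2R,\ \|z\|_\infty\le R\}
\]
contains $\Omega_1$ and lies in $\Omega_2$. The same argument on this box gives $q_B\le e^L\alpha_+(x_+)\alpha_-(x_-)$.

Take the geometric mean of these two bounds and apply Corollary~\ref{cor:bl} with $\theta=\pm2\sqrt{L/b}$. We obtain
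\[
\int q_B\,(\alpha_0/\alpha_1)^{\theta/2}\le e^{3L}.
\]
By Markov's inequality, $|\log(\alpha_0/\alpha_1)|\le4\sqrt{bL}$ outside $q$-mass $2e^{-L}$.

Finally, $q_{B_i}\le e^L\alpha_i$ for $i=0,1$. Each of the three sets $\{q_B<e^{-L}\alpha_0\alpha_1\}$ and $\{q_{B_i}<e^{-L}\alpha_i\}$ has $q$-mass at most $e^{-L}$. Off these sets, the logarithms of $q_B,q_{B_0},q_{B_1}$ are within $L$ of those of $\alpha_0\alpha_1,\alpha_0,\alpha_1$. Both claims follow, since $2L\le\sqrt{bL}$.
\end{proof}

When there is only one variance, we can take the second block to be an exact Gaussian.

\begin{lemma}\label{lem:one}
Let $v\le1$ and $b\le d$, and let $g\in\cG(n,\{v\})$ on $\R^b$ satisfy $\int_{\Omega_2}|g|\le1$. If $\max(1,\log n)\le L\le b/16$, then
\[
\int_{\Omega_1}|g|\,\one\big\{\big|\log|g|+bH(v)\big|>8\sqrt{bL}\big\}\le10e^{-L}.
\]
\end{lemma}
\begin{proof}
Put $m_0=\int_{\Omega_1}|g|$ and $m_1=\int_{\Omega_1}\varphi_v\ge1-2/d$. We may assume $m_0\ge e^{-L}$. Apply Lemma~\ref{lem:halves} to $g(x)\varphi_v(y)$, which belongs to $\cG(n,\{v\})$ on $\R^{2b}$. On $\Omega_1$, the two marginals are $m_1|g(x)|$ and $m_0\varphi_v(y)$.

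Under $\varphi_v$, the variable $\log\varphi_v(y)+bH(v)$ has mean $0$ and variance $b/2$. Hence the points $y\in\Omega_1$ where its absolute value is at most $2\sqrt b$ have $\varphi_v$-mass at least $1/2$. For such $y$, and for $x$ in the set of the statement, the logarithms of the marginals differ by at least
\[
8\sqrt{bL}-2\sqrt b-L-1>5\sqrt{bL}.
\]
These pairs $(x,y)$ have mass at most $5e^{-L}$, which gives the claim.
\end{proof}

For $h\in\R$, put $\delta_v=\min(1,|H(v)-h|)$. Given $d$ and $L$, we say that $S$ \emph{avoids} $h$ if
\begin{equation}\label{eq:avoid}
\sum_{v\in S}\delta_v^{-2}\le\frac d{10^4L}.
\end{equation}
This property passes to subsets of $S$, and it implies $|S|\le d$.

\begin{theorem}\label{thm:rigid}
Let $d$ be a power of two and let $L\ge\max(1,\log n)$. Suppose $S$ avoids $h$. Then every $g\in\overline\cG(n,S)$ on $\R^d$ with $\int_{\Omega_2}|g|\le1$ satisfies
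\[
\int_{\Omega_1}|g|\,\one\big\{\big|\log|g|+dh\big|<L\big\}\le28\,nd\,e^{-L}.
\]
\end{theorem}
\begin{proof}
By Fatou's lemma we may assume $g\in\cG(n,S)$. We may also assume $28nde^{-L}\le1$. Put $q=|g|\one_{\Omega_1}$, and let $E\subset\Omega_1$ be the set in the statement. The plan is to give each variance its own block of coordinates and to remove its terms by a projection on that block.

Let $b_v$ be the largest power of two not exceeding $10^4L\delta_v^{-2}$. Then
\begin{equation}\label{eq:bv}
\sqrt{L/b_v}\le\delta_v/70,
\end{equation}
and $\sum_vb_v\le d$ by \eqref{eq:avoid}. Placing blocks consecutively in decreasing order of size gives disjoint dyadic intervals $B_v\subset\{1,\dots,d\}$ with $|B_v|=b_v$.

\emph{Step 1: passing to the blocks.}
Apply Lemma~\ref{lem:halves} to the two halves of each dyadic interval of length at least $32L$. The exceptional sets have total $q$-mass at most $5de^{-L}$. Off these sets, such an interval $B$ and either half $B'$, of size $b$, satisfy
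\[
\Big|\frac{\log q_B}{2b}-\frac{\log q_{B'}}{b}\Big|\le3\sqrt{L/b}.
\]
Sum this over the chain from $B_v$ up to $\{1,\dots,d\}$. At a non-exceptional point of $E$ we get
\[
|b_v^{-1}\log q_{B_v}+h|\le11\sqrt{L/b_v}+L/d\le\delta_v/4 .
\]
At such a point, therefore, $x_{B_v}\in D_v$ for every $v$, where
\[
D_v=\big\{x_{B_v}\in\Omega_1:\ |\log q_{B_v}+b_vh|\le b_v\delta_v/4\big\}.
\]
The volume of $D_v$ is at most $e^{b_v(h+\delta_v/4)}$.

\emph{Step 2: separating each variance on its block.}
Let $W_v\subset L^1(\Omega_2)$ be the span of the $B_v$-factors of the terms of $g$ with variance $v$. Take a basis $(e_{v,i})$ as in (F1); it has at most $n$ elements. Put
\[
T_{v,i}=\big\{x_{B_v}\in\Omega_1:\ \big|\log|e_{v,i}|+b_vH(v)\big|\le b_v\delta_v/4\big\}.
\]
The volume of $T_{v,i}$ is at most $e^{b_v(H(v)+\delta_v/4)}$. Lemma~\ref{lem:one} and \eqref{eq:bv} give $\int_{\Omega_1\setminus T_{v,i}}|e_{v,i}|\le10e^{-L}$.

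If $H(v)>h$, set $A_v=D_v$. The volume bound for $D_v$ gives
\[
\int_{D_v\cap T_{v,i}}|e_{v,i}|\le e^{-b_v\delta_v/2}\le e^{-L}.
\]
If $H(v)<h$, set $A_v=D_v\setminus\bigcup_iT_{v,i}$. The volume bound for $T_{v,i}$ gives
\[
\int_{D_v\cap T_{v,i}}q_{B_v}\le e^{-b_v\delta_v/2}\le e^{-L}.
\]
In both cases,
\begin{equation}\label{eq:Av}
\int_{A_v}|e_{v,i}|\le11e^{-L},\qquad\int_{D_v\setminus A_v}q_{B_v}\le ne^{-L}.
\end{equation}

\emph{Step 3: removing all terms.}
Let $\Pi_v$ be the projection $f\mapsto\sum_i(\int fe_{v,i}^*)e_{v,i}$, acting on the variables in $B_v$. These projections commute on $L^1(\Omega_2)$ because the blocks are disjoint. The operator $I-\Pi_v$ annihilates every term of $g$ with variance $v$. Hence $\prod_v(I-\Pi_v)g=0$, that is,
\[
g=-\sum_{\emptyset\ne S'\subset S}(-1)^{|S'|}\Big(\prod_{v\in S'}\Pi_v\Big)g .
\]
By \eqref{eq:Av}, the operator $\one_{A_v}\Pi_v$ has norm at most $11ne^{-L}$ on $L^1(\Omega_2)$. On the set $A=\{x\in\Omega_1:x_{B_v}\in A_v\text{ for all }v\}$ we therefore have
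\[
\int_A|g|\le(1+11ne^{-L})^{|S|}-1\le22nde^{-L}.
\]
By Step 1 and \eqref{eq:Av}, the set $E\setminus A$ has $q$-mass at most $(5d+nd)e^{-L}$. Adding the two bounds completes the proof.
\end{proof}

\subsection{Hiding a Random Code from an Exact Oracle}

We next find one finite set of weighted points that detects every signed mixture, however strongly its terms cancel. Random perturbations of these weights will act as measurement noise.

\begin{lemma}\label{lem:mask}
There is a universal $C_0\ge1$ such that the following holds for all large $d$ and all $n$. There is a positive measure $w$ on $\Omega_3$, consisting of at most $\exp((nd)^{C_0})$ atoms, with $\ip w{\varphi_1}=1$ and
\[
\int_{\Omega_2}|g|\le(nd)^{C_0}\max_z w(z)|g(z)|
\]
for every $S\subset[1/101,1]$ with $|S|\le d$ and every $g\in\overline\cG(n,S)$.
\end{lemma}
\begin{proof}
The inequality passes to limits, so consider $g\in\cG(n,S)$ and put $f=g/\varphi_1$. Let $\nu$ be $\varphi_1$ conditioned on $\Omega_3$. By (F2), the sets $\{|f|>r\}$, over all $S$, $g$ and $r$, form a family of VC dimension at most $C(nd)^4$. Put $j_*=(nd)^3$. For $1\le j\le j_*$, (F3) gives a $2^{-j}$-net $Z_j\subset\Omega_3$ of size at most $(nd)^C2^j$. Define $w$ by
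\[
w(z)\varphi_1(z)=\frac1{j_*}\sum_{j=1}^{j_*}\frac{\one_{Z_j}(z)}{|Z_j|}.
\]
With $M=(nd)^C\max_zw(z)|g(z)|$, we have $|f|\le2^jM$ on $Z_j$. Hence
\begin{equation}\label{eq:weak}
\nu(|f|>2^jM)\le2^{-j},\qquad1\le j\le j_* .
\end{equation}
We claim that $|f|\le2^{j_*}M$ on $\Omega_2$. Summing \eqref{eq:weak} over dyadic ranges then gives $\int_{\Omega_2}|g|\le\int_{\Omega_2}|f|\,d\nu\le2j_*M$, which proves the lemma.

To prove the claim, fix $x\in\Omega_2$ and list the variances as $v_1,\dots,v_{|S|}$. We can write
\[
f(x+z)=\sum_{i=1}^nc_i'\exp\big(\ip{a_i}z-t_{k(i)}|z|^2/2\big),\qquad t_k=v_k^{-1}-1\in[0,100].
\]
Put $j_0=(nd)^2$. By \eqref{eq:weak}, the set $F=\Omega_3\cap\{|f|>2^{j_0}M\}$ has volume at most $2^{-j_0}e^{Cd\log d}$.

Let $\mathbf e_k$ be the coordinate vectors. For nonzero $\epsilon\in\{-1,0,1\}^n$, the vector $\omega_\epsilon=\sum_i\epsilon_i2^{-i}\mathbf e_{k(i)}$ has length in $[2^{-n},1]$. Let $O$ be a uniformly random orthogonal matrix, and let $r$ be independent with $r^d$ uniform on $[0,1]$. Then $rO\omega_\epsilon$ is uniform in a ball of volume at least $2^{-nd}d^{-d/2}$. For large $d$,
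\[
3^n\,2^{nd}\,e^{Cd\log d}\,2^{-j_0}<1 .
\]
We can therefore fix $r$ and $O$ so that every point $x+rO\omega_\epsilon$ lies in $\Omega_3\setminus F$.

Put $z_i=\pm2^{-i}rO\mathbf e_{k(i)}$, with the sign chosen so that $\ip{a_i}{z_i}\ge0$. For $I\subset\{1,\dots,n\}$, let $z_I=\sum_{i\in I}z_i$, and let $z_{I,k}$ be the part of this sum with $k(i)=k$. These parts are orthogonal. We have
\[
\sum_I(-1)^{|I|}\exp\Big(-\sum_{i\in I}\ip{a_i}{z_i}+\frac12\sum_kt_k|z_{I,k}|^2\Big)f(x+z_I)=0 .
\]
Indeed, the $l$th term of $f$ contributes the exponent
\[
\sum_{i\in I}\ip{a_l-a_i}{z_i}+\frac12\sum_k(t_k-t_{k(l)})|z_{I,k}|^2 .
\]
This does not depend on whether $l\in I$, so its contributions cancel in pairs. Isolating $I=\emptyset$ gives $|f(x)|\le2^ne^{50}2^{j_0}M\le2^{j_*}M$.
\end{proof}

Fix a budget $Q$ and put $n=(Q+1)(d+1)$ and $D=(nd)^{C_0}$. With independent standard Gaussians $\zeta_z$, define the \emph{mask}
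\[
\lambda_{\mathrm{mask}}=\frac1d\sum_zw(z)\Big(1+\frac{\zeta_z}D\Big)\delta_z .
\]
For $h\in[0,1]$, a \emph{code of entropy $h$} is a Poisson process $\cC$ on $\Omega_1$ with intensity $e^{-dh}$. We put $\lambda_\cC=e^{dh}\sum_{x\in\cC}\delta_x$. A point \emph{hits} $\cC$ if it lies within distance $\sqrt d/5$ of $\cC$. Codes and masks are always independent.

Given a fixed finite measure $\lambda_0$ on $\Omega_3$ and $\kappa\in(0,1]$, consider
\begin{equation}\label{eq:instance}
\lambda=\lambda_0+\kappa\lambda_\cC+\lambda_{\mathrm{mask}},\qquad
\mu=\frac{\varphi_1\lambda}{\ip\lambda{\varphi_1}} .
\end{equation}
On the rare event that $\lambda$ is not positive, we still answer queries by the same formulas. A sampler is stopped, with output $0$, if an answer is undefined or if it would exceed its budgets.

\begin{proposition}\label{prop:hide}
Let $d$ be a large power of two and let $L=C_1\log(Qd)$, where $C_1$ is a large universal constant. Run on \eqref{eq:instance} any sampler that makes at most $Q$ queries and outputs at most $d$ points. Let
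\[
S=\{1\}\cup\{u/(1+u):u\text{ is a queried level}\}.
\]
Then the probability that $S$ avoids $h$ and some output hits $\cC$ is at most $d^{-2}$.
\end{proposition}
\begin{proof}
Fix the internal randomness of the sampler. Make it abort, without output, just before any observation that would violate \eqref{eq:avoid}. This does not change the event in question.

\emph{Step 1: the answers are noisy linear measurements.}
The function $\varphi_1(x)\varphi_u(y-x)$ is a multiple of a Gaussian density in $x$ with variance $u/(1+u)\in[1/101,1)$. We reveal $\ip\lambda{\varphi_1}$ at the start. At each query we reveal the $\lambda$-integrals of this function and of its $d$ partial derivatives in $y$. These numbers determine the oracle's answers. The sampler thus sees at most $n$ numbers $\ip\lambda{g_i}$. Derivatives are limits of difference quotients, so the span of the $g_i$ lies in $\overline\cG(n,S)$.

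Put $\sigma(z)=w(z)/(dD)$ and $\|g\|_\sigma^2=\sum_z\sigma(z)^2g(z)^2$. On this span, Lemma~\ref{lem:mask} gives
\[
\int_{\Omega_2}|g|\le M\|g\|_\sigma,\qquad M=dD^2 .
\]
The functions are analytic, so $\|\cdot\|_\sigma$ is a norm there. Discard each $g_i$ that depends linearly on earlier ones, and orthonormalize the others as they arrive. Call the results $\widetilde g_i$. After subtracting known terms, the observations are equivalent to
\[
\kappa\ip{\lambda_\cC}{\widetilde g_i}+\xi_i,\qquad\xi_i=\sum_z\zeta_z\sigma(z)\widetilde g_i(z).
\]
Given $\cC$ and the earlier observations, the component of $\zeta$ orthogonal to the earlier vectors $\sigma\widetilde g_l$ is still standard Gaussian. Hence $\xi_i$ is conditionally $\mathcal N(0,1)$.

\emph{Step 2: each fixed measurement of the code is almost constant.}
Fix $g\in\overline\cG(n,S)$ with $\int_{\Omega_2}|g|\le1$, where $S$ avoids $h$. Split $\Omega_1$ according to the value of $e^{dh}|g|$.
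\begin{itemize}
\item The region where it is at least $e^L$ has volume at most $e^{dh-L}$. It meets $\cC$ with probability at most $e^{-L}$.
\item The region where it lies in $(e^{-L},e^L)$ contributes to $\ip{\lambda_\cC}g$ a term of expected absolute value at most $28nde^{-L}$, by Theorem~\ref{thm:rigid}.
\item On the remaining region $\Gamma$, the contribution has mean $m(g):=\int_\Gamma g$ and variance $e^{dh}\int_\Gamma g^2\le e^{-L}$.
\end{itemize}
Consequently,
\begin{equation}\label{eq:fluct}
\E\min\big(1,|\ip{\lambda_\cC}g-m(g)|\big)\le30nde^{-L/2}.
\end{equation}

\emph{Step 3: coupling.}
Consider a reference run whose $i$th observation is $\kappa Mm(\widetilde g_i/M)$ plus a fresh standard Gaussian. This run is independent of $\cC$. Two unit-variance Gaussians whose means differ by $a$ are within $\min(1,|a|)$ in total variation. Given $\cC$, couple the two runs optimally at each step while they agree. By \eqref{eq:fluct}, applied to the functions $\widetilde g_i/M$ of the reference run, they ever disagree with probability at most
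\[
n\cdot M\cdot30nde^{-L/2}\le d^{-3}
\]
if $C_1$ is large enough.

A ball of radius $\sqrt d/5$ has volume at most $e^{dH(1/25)}\le e^{-d/6}$, and the intensity of $\cC$ is at most $1$. The reference run therefore hits $\cC$ with probability at most $de^{-d/6}$. The proposition follows.
\end{proof}

\subsection{The Lower Bound on Noise Levels}

Each level exposes only the codes whose entropy lies in a narrow window. Counting these windows gives the main result.

\begin{theorem}\label{thm:main}
There is a universal $c>0$ such that the following holds for all integers $d\ge2$ and $K,Q,N\ge1$.
\begin{itemize}
\item[(a)] Suppose $K^2\log(Qd)\le cd$. For every scheduled $(K,Q)$-sampler there is $\pd\in\mathcal P_d$ on which its output law $\widehat p$ satisfies
\[
\mathrm{TV}(\widehat p,\pd)\ge0.99,\qquad W_1(\widehat p,\pd)\ge\sqrt d/20 .
\]
\item[(b)] Suppose $K^2\lceil K/N\rceil\log(Qd)\le cd$. For every $(K,Q)$-sampler that outputs $N$ points, there is $\pd\in\mathcal P_d$ on which their joint law $\widehat p$ satisfies
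\[
\mathrm{TV}(\widehat p,\pd^{\otimes N})\ge0.99 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Put $J=1000K$. Let $m=1$ in (a) and $m=\lceil J/N\rceil$ in (b). Let $b$ be the largest power of two not exceeding $d/m$. We take $\mu$ to be a product of $m$ independently drawn measures on $\R^b$, with a point mass at $0$ in the remaining coordinates. The preceding constructions are used with $b$ in place of $d$, so $L=C_1\log(Qb)$. If $c$ is small enough, then $b$ exceeds any prescribed constant and
\begin{equation}\label{eq:size}
11J^2\le\frac b{10^4L}.
\end{equation}
In particular, $mJ\le J^2\le b$.

\emph{Few entropies are exposed.}
Put $h_j=j/J$ for $1\le j\le J$. Call $j$ \emph{exposed} if the set $S$ of Proposition~\ref{prop:hide} does not avoid $h_j$. At most $|S|$ indices satisfy $|H(v)-h_j|<1/(2J)$ for some $v\in S$. The left side of \eqref{eq:avoid}, summed over all other indices, is at most
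\[
|S|\Big(J+2J^2\sum_{k\ge0}(k+\tfrac12)^{-2}\Big)\le11|S|J^2 .
\]
By \eqref{eq:size}, at most $|S|$ of those are exposed. Every run thus exposes at most $2(K+1)\le4K$ indices.

\emph{The instances are valid.}
Except with probability $e^{-b}$, a mask has $|\zeta_z|\le D$ for all $z$. It is then non-negative, and $\ip{\lambda_{\mathrm{mask}}}{\varphi_1}\le2/b$.

For a code of entropy $h\in[0,1]$, the mean of $\ip{\lambda_\cC}{\varphi_1}$ lies in $[1-2/b,1]$. The points with $|x|^2<b/2$ contribute at most $e^{-b/16}$ in expectation. Elsewhere $e^{bh}\varphi_1(x)\le e^{-b/6}$, so the remaining contribution has variance at most $e^{-b/6}$. Hence $\ip{\lambda_\cC}{\varphi_1}\in[3/4,5/4]$ except with probability $Ce^{-b/16}$.

Call an instance \emph{regular} if these bounds hold for all its masks and codes. This has probability at least $1-Cbe^{-b/16}$, and regular instances belong to $\mathcal P_d$.

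\emph{Proof of (a).}
Draw $j$ uniformly from $\{1,\dots,J\}$ and use $\lambda=\lambda_\cC+\lambda_{\mathrm{mask}}$, where $\cC$ has entropy $h_j$. The schedule is independent of $j$. Applying the count above to the whole schedule shows that $j$ is exposed with probability at most $4K/J=0.004$. By Proposition~\ref{prop:hide}, the first $b$ coordinates of the output hit $\cC$ with probability at most $0.004+b^{-2}$. On some regular instance this probability is therefore at most $0.005$.

On that instance, a true sample comes from the mask with probability at most $3/b$. Otherwise it is a point of $\cC$ plus $\mathcal N(0,I/100)$ noise. It thus hits $\cC$ with probability at least $0.995$, which proves the total variation bound.

For $W_1$, use the $1$-Lipschitz function $\min(\mathrm{dist}(\cdot,\cC),\sqrt b/5)$ of the first $b$ coordinates. Its mean is at least $0.199\sqrt b$ under $\widehat p$ and at most $0.101\sqrt b$ under $\pd$. The bound follows because $b\ge d/2$.

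\emph{Proof of (b).}
Keeping only the first $J$ outputs if necessary, assume $N\le J$. In each of the $m$ blocks use an independent copy of
\[
\lambda=\frac1J\sum_{j=1}^J\lambda_{\cC_j}+\lambda_{\mathrm{mask}},
\]
where $\cC_j$ has entropy $h_j$. Say that $N$ points \emph{cover} $j$ if, in some block, one of them hits that block's code $\cC_j$.

Fix a block and an index $j$, and condition on the other blocks and the other codes. The full oracle can then be simulated from the oracle of that block, so Proposition~\ref{prop:hide} applies with $\kappa=1/J$. By a union bound, the outputs cover an unexposed index with probability at most $mJb^{-2}\le1/b$. On some regular instance, they therefore cover more than $4K$ indices with probability at most $2/b$.

On that instance, $N$ true samples contain $Nm\ge J$ independent blocks. Each comes from any given code with probability at most $2/J$. Each comes from the mask, or fails to hit the code it came from, with probability at most $1/20$. Taking a union bound over the possible sets of covered indices, the true samples cover at most $4K$ indices with probability at most
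\[
2^J\big(8K/J+1/20\big)^J\le2^{-J}.
\]
The total variation distance is thus at least $1-2^{-J}-2/b\ge0.99$.
\end{proof}

\begin{remark}
The oracle may also return all spatial derivatives of $P_u$ up to order $r\ge1$. The derivatives at one point are limits of finite differences on at most $(d+1)^r$ points. The proof then applies with $n=(Q+1)(d+1)^r$, and $\log(Qd)$ becomes $\log Q+r\log d$.
\end{remark}

\subsection{A Matching Sampler}

The heat equation turns derivatives in the noise level into derivatives in space. A missing level can therefore be reconstructed from many queries at a nearby one. Put $\varrho=3R\sqrt d$, so that $|x|\le\varrho$ on $\Omega_3$, and define
\[
M_u(y)=\int x\,\varphi_u(y-x)\,\mu(dx)=yP_u(y)+u\nabla P_u(y).
\]
The posterior mean is $m_u=M_u/P_u$, and the score is $(m_u(y)-y)/u$.

\begin{algorithm}[ht]
\caption{Score at a Missing Noise Level}\label{alg:score}
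\begin{algorithmic}
\State \textbf{Input:} point $y$, level $u$, schedule $u_1<\dots<u_K$, degree $j$, radius $Y$
\State \textbf{if} $u>u_K$ or $|y|>Y$ \textbf{then return} $-y/u$
\State Let $u_k$ be the smallest scheduled level with $u_k\ge u$
\State Estimate the derivatives of $\nabla\log P_{u_k}$ at $y$ up to order $2j$ by finite differences
\State For $F=P_{u_k}$ and $F=M_{u_k}$, use them to evaluate $\sum_{i\le j}\frac{(u-u_k)^i}{2^ii!}\,\Delta^iF(y)/P_{u_k}(y)$
\State Let $\widetilde m$ be the second value divided by the first, or $0$ if the first is not positive
\State Project $\widetilde m$ onto the ball of radius $\varrho$ and \textbf{return} $(\widetilde m-y)/u$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, $K\ge1$, $\varepsilon\in(0,1/2)$ and $\ell=\log(d/\varepsilon)$. There is a $(K,Q)$-sampler with a deterministic schedule, using only scores, whose total variation error is at most $\varepsilon$ on every $\pd\in\mathcal P_d$, and for which
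\[
\log Q\le C\Big(\ell^2+\frac{d\,\ell^3}{K^2}\Big).
\]
\end{theorem}
\begin{proof}
Let $\eta=(\varepsilon/d)^{C_2}$ for a large constant $C_2$, and put $\tau=\log(100/\eta)/K$.

Suppose first that $\tau>1/4$. Then $K\le C\ell$, so the stated budget allows $e^{Cd\ell}$ queries. Query the level $\gamma^2$ on a grid of mesh $(\varepsilon/d)^C$ in a cube of side $Cd/\varepsilon$. The score at this level is $C\varrho^2$-Lipschitz. Summing it along grid paths therefore gives $\log\pd$ on the cube, up to an additive constant and an error $\varepsilon/10$. Sampling from the resulting histogram proves this case.

Now let $\tau\le1/4$ and $u_k=\gamma^2e^{k\tau}$, so that $u_K=1/\eta$. The map $z\mapsto\varphi_{u_k(1+z)}$ is holomorphic from the unit disc into $L^1(\R^d)$. For $|z|\le2\tau$,
\[
\|\varphi_{u_k(1+z)}\|_1=\Big(\frac{|1+z|}{\operatorname{Re}(1+z)}\Big)^{d/2}\le e^{4d\tau^2}.
\]
Take $j=\lceil6d\tau^2+\log_2(1/\eta)\rceil$. By Cauchy's estimates, the Taylor polynomial of degree $j$ has $L^1$ error at most $2^{-j}e^{4d\tau^2}\le\eta$ for $|z|\le\tau$. Integrate against $\mu(dx)$ and $x\,\mu(dx)$. For $u\in[u_{k-1},u_k]$, the Taylor polynomials of $P_u$ and $M_u$ about $u_k$ then have $L^1$ errors at most $\eta$ and $\varrho\eta$.

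Both functions solve $\partial_u=\Delta/2$. Their Taylor polynomials, divided by $P_{u_k}(y)$, are thus the two sums in Algorithm~\ref{alg:score}. These sums are polynomials in $y$ and in the derivatives of the score up to order $2j$. The finite differences use the points $y+s\beta$ with $\beta\in\mathbb Z_{\ge0}^d$ and $\|\beta\|_1\le2j$, of which there are at most $(d+1)^{2j}$. They converge as $s\to0$, uniformly in $\mu$ and $y$. This is because derivatives of $m_{u_k}$ are rescaled cumulants of a law on $\Omega_3$, and so are uniformly bounded.

Choose $Y$ so that $\int_{|y|>Y}P_u\le\eta$ for all $\mu$ and all $u\le u_K$. Then choose $s$ so that the two sums are computed to accuracy $\eta$ for $|y|\le Y$. Let $\widetilde P$ and $\widetilde M$ be the computed values multiplied by $P_{u_k}$, set to zero for $|y|>Y$. We have $\|\widetilde P-P_u\|_1\le3\eta$ and $\|\widetilde M-M_u\|_1\le3\varrho\eta$. Treating the cases $\widetilde P\ge P_u/2$ and $\widetilde P<P_u/2$ separately gives
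\[
P_u\,|\widetilde m-m_u|\le4\varrho\,|\widetilde P-P_u|+2\,|\widetilde M-M_u| .
\]
Since $|\widetilde m-m_u|\le2\varrho$, the returned score $\widetilde s_u$ satisfies
\[
u\,\E_{P_u}|\widetilde s_u-\nabla\log P_u|^2\le C\varrho^2\eta .
\]
This also holds for $u>u_K$, where the left side is at most $\varrho^2/u$. In VP coordinates, the mean squared score error is therefore at most $C\varrho^2\eta$ at every time.

We finish with \citet[Theorem~1]{li2024}. It concerns data $X_0$ whose first moment is at most polynomial in $T$, and scores with average mean squared error $\varepsilon_{\mathrm{sc}}^2$. It states that the output of their $T$-step DDPM sampler is within
\[
C\big(d\log^3T/T+\varepsilon_{\mathrm{sc}}\sqrt{\log T}\big)
\]
in total variation of the law of $\sqrt{1-\beta_1}X_0+\sqrt{\beta_1}G$. Here $G$ is standard Gaussian and $\beta_1=T^{-c_0}$ for a large constant $c_0$. Comparing Gaussian components shows that this law is within $C\varrho\beta_1$ of $\pd$. Taking $T=\lceil(d/\varepsilon)^C\rceil$ and then $C_2$ large gives error at most $\varepsilon$, with $Q\le T(d+1)^{2j}$.
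\end{proof}

Running this sampler $N$ times with accuracy $\varepsilon/N$ gives $N$ samples from the same $K$ levels. Theorem~\ref{thm:main}(b) is therefore also sharp up to logarithmic factors for $K\le N\le\mathrm{poly}(d)$.

\section{DISCUSSION}

Up to logarithmic factors, the best number of evaluations for a schedule of $K$ levels satisfies $\log Q\asymp1+d/K^2$. A constant number of levels costs exponentially many evaluations, and $d^{1/2-a}$ levels cost $\exp(\Omega(d^{2a}))$. The lower bound makes no assumption on the injected noise or on the order of the solver. In the worst case, then, neither cheaper noise in the sense of \citet{choi2025} nor better training can remove the need for a long schedule. The result concerns access through scores and densities. It does not rule out short schedules for structured data, or generators trained directly on samples.

Theorem~\ref{thm:main} gives an affirmative answer to the question of \citet{wang2026} for scheduled samplers, and for adaptive samplers that draw $\sqrt d$ samples. It falls short of a complete answer in two respects. First, for a single sample with adaptively chosen levels, we prove only $K\ge c(d/\log(Qd))^{1/3}$, and we do not know whether the exponent can be raised to $1/2$. Second, our hard distributions use a cube of side $O(\sqrt{\log d})$, whereas their class uses a cube of constant side. Both points remain open.

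\end{document}
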